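\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=magenta,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\gen}{\mathcal{A}}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{center}
{\bf\LARGE Exploration in continuous-time reinforcement learning:\\[4pt] reachable volume sets the minimax regret}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study online reinforcement learning in an unknown, uniformly elliptic diffusion with bounded controlled drift, observed and controlled at a stepsize $\eta$. The learner has $A$ actions and a class $\F$ that contains the optimal $Q$-function. We assume neither Bellman completeness nor data coverage, and the discount rate may be arbitrarily small.

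We show that the minimax regret over $K$ episodes is $\sqrt{A\cdot\Vol\cdot K\log|\F|}$, up to logarithmic factors and an additive term polylogarithmic in $K/\eta$. Here $\Vol$ is the reachable volume, which counts the unit cubes that an episode can be steered into. The leading term has no other dependence on the horizon, the stepsize or the mixing time. For horizon $H$ and dimension $d\ge2$, the worst-case price of exploration is therefore $H^{d/2}$. The upper bound rests on an $\mathbb L^1$ regularity estimate that holds under the occupancy measure of every policy. It lets a very coarse table of increments take the place of Bellman completeness. Without ellipticity, or with an unstable linear drift, the regret can be nearly linear.
\end{abstract}

\section{Introduction}
How much does a learner have to explore when it already holds a good function class? For contextual bandits the answer is known. If a finite class $\F$ contains the mean reward function, the minimax regret with $A$ actions and $K$ rounds is $\sqrt{AK\log|\F|}$ up to logarithms, whatever the context space~\cite{ADKLS}.

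Reinforcement learning (RL) has no such guarantee. Even when $\F$ contains the optimal $Q$-function, the number of episodes needed can be exponential in the horizon~\cite{KAL,WAS}. There are two obstacles. The Bellman error of a candidate is a conditional expectation, whose size cannot be read from single transitions. In addition, each new policy may lead to states that earlier policies never saw. The first obstacle is usually removed by assuming Bellman completeness, and the second by assuming a bound on an abstract complexity measure~\cite{JLM,XFBJK}.

Mou~\cite{Mou} proposed a concrete structure in place of such assumptions, namely uniform ellipticity of a controlled diffusion
\begin{equation}\label{eq:sde}
dX_t=b^{a_t}(X_t)\,dt+\Lambda(X_t)^{1/2}\,dB_t,\qquad X_t\in\R^d .
\end{equation}
For off-policy data, and a discount rate $\beta$ above a threshold, that work proves oracle inequalities of the kind known for regression. It leaves exploration open, and conjectures that ellipticity helps there too.

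The two restrictions are linked. Under heavy discounting, an episode ends before the control can move the state far, so there is little to explore. When the horizon $H=1/\beta$ is long, a policy can go to places that random actions reach with probability $e^{-cH}$. Any argument that compares policies by a change of measure pays such a factor. This leads to the following question.
\begin{quote}
\emph{What does exploration cost in an elliptic diffusion with a long horizon, when only realizability is assumed?}
\end{quote}
We find that the cost is a volume. Tile $\R^d$ by the unit cubes $S$ of the integer grid, and set
\begin{equation}\label{eq:vol}
\Vol:=\sum_S\ \sup_\pi\ \PP^\pi(\text{an episode visits }S).
\end{equation}
For bounded drifts this is $O(H^d)$. For drifts that confine the state to a ball of radius $R_1$, it is $O((R_1+\log H)^d)$, however slowly the process mixes inside.

\paragraph{Contributions:} All results concern the exactly sampled process, so no discretization error appears.
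\begin{itemize}
\item We give an algorithm with regret $\widetilde O(\sqrt{A\cdot\Vol\cdot K\log|\F|})$, plus a term polylogarithmic in $K/\eta$ (Theorem~\ref{thm:upper}). The drift, the diffusion matrix, the reward and $\Vol$ are unknown. The reward and the members of $\F$ need only be bounded and measurable. The bound also allows misspecification.
\item We prove a matching lower bound for $d\ge2$, at every value of $\Vol$ between $C\log^dH$ and $H^d$ (Theorem~\ref{thm:lower}). The dependence on $A$, $\Vol$, $K$ and $\log|\F|$ is thus jointly optimal up to logarithms.
\item We show that neither structural hypothesis can be dropped (Proposition~\ref{prop:necessary}). In particular, a scalar elliptic diffusion with an unstable linear drift can force regret $K^{1-\epsilon}$.
\end{itemize}
Section~\ref{sec:setup} states the problem and Section~\ref{sec:alg} derives the algorithm. The results are in Section~\ref{sec:theory} and their proofs in Section~\ref{sec:proofs}. Section~\ref{sec:disc} lists what remains open.

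\paragraph{Notation:} We write $\mu(u)=\int u\,d\mu$, $t_+=\max(t,0)$ and $\langle x\rangle=(1+|x|^2)^{1/2}$. The density of $N(0,\Lambda)$ is $\varphi_\Lambda$, with $\varphi_t:=\varphi_{tI}$, and $G_t$ is convolution with $\varphi_t$. Kernels act on functions from the left and on measures from the right. Constants $c,C,c_0,C_0,\dots$ are positive and depend only on $d$ and on the constant $\kappa$ of Section~\ref{sec:assume}. Unnumbered constants may change from line to line.

\subsection{Related work}

\paragraph{Continuous-time RL:} Value-based methods for diffusions were developed in~\cite{JZ}, and the closest work to ours is~\cite{Mou}. Regret bounds are known for linear-quadratic systems~\cite{BGHZ}, for $q$-learning under regularity conditions~\cite{TZ}, and for model classes of small eluder dimension~\cite{ZYZYZ}. Blanchet, Hao and Xu~\cite{BHX} obtain logarithmic regret uniformly in the stepsize. They assume curvature and exploration conditions, and their constants are exponential in the horizon. None of these works gives a regret bound from realizability of $Q^*$ alone.

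\paragraph{Online RL with function approximation:} Optimism over a set of surviving candidates comes from~\cite{JKALS,JLM}. Under coverability it succeeds when combined with Bellman completeness~\cite{XFBJK}, realizable density ratios~\cite{AFJSX}, or resets~\cite{MFR}. Our last summation step is the potential argument of~\cite{XFBJK}, applied to variance-weighted measures. Variance weighting and horizon-free bounds follow~\cite{ZGS,ZJD}. Freezing an estimate after enough visits is the device of R-max~\cite{BT}.

\paragraph{Tournaments and inexact models:} Pairwise comparison of value functions was introduced for offline RL in~\cite{XJ}, and penalized pairwise critics are studied in~\cite{LSK}. Zanette~\cite{Zan} shows that offline evaluation tolerates a relative violation of completeness. An inexact model serves as a preconditioner in~\cite{RWGF}. What is new here is that ellipticity supplies the relative accuracy, under every policy and uniformly in the stepsize up to logarithms.

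\section{Problem setup}\label{sec:setup}

\subsection{Control protocol and MDP formulation}
The action set $\mathbb A$ has $A$ elements. At time $j\eta$ the learner sees $x_j=X_{j\eta}$ and picks an action $a_j$, which is held in~\eqref{eq:sde} for time $\eta$. The generator under action $a$ is $\gen^a=(b^a)^\top\nabla+\frac12\mathrm{Tr}(\Lambda\nabla^2)$. We write
\[
Pu(x,a):=\E[u(x_{j+1})\mid x_j=x,\ a_j=a]=\int u(x+\sqrt\eta z)\,p_{x,a}(z)\,dz,
\]
so that $p_{x,a}$ is the density of the rescaled increment. A \emph{policy} is a measurable map $\pi:\R^d\to\mathbb A$, and $P^\pi u(x):=Pu(x,\pi(x))$. A \emph{strategy} may also use the history and randomize.

We take $\eta,\beta\in(0,1]$. A problem with $\beta>1$ and $\beta\eta\le1$ reduces to $\beta=1$ by Brownian scaling. Put
\[
H=1/\beta,\qquad\gamma=e^{-\beta\eta},\qquad\alpha=1-\gamma\in[\beta\eta/2,\beta\eta],\qquad\ell=\log(e/\eta).
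\]

\subsection{Value functions and Bellman equation}
The mean reward $r:\R^d\times\mathbb A\to[0,1]$ is measurable. Values are normalized to lie in $[0,1]$, so that $v^\pi(x)=\alpha\,\E^\pi_x\sum_{j\ge0}\gamma^jr(x_j,a_j)$. For a bounded function $f$ on $\R^d\times\mathbb A$, let $v_f=\max_af(\cdot,a)$, let $\pi_f$ be a greedy policy, and let
\[
\T f:=\alpha r+\gamma Pv_f .
\]
The optimal $Q$-function $Q^*$ is the bounded fixed point of $\T$, and $v^*=v_{Q^*}$.

\subsection{Observation model}
The learner plays $K\ge3$ episodes. Each starts from an unknown law $\rho_0$, supported in the ball of known radius $R_0\ge1$ about the origin. After choosing $a_j$, the learner observes $x_{j+1}$ and a reward $y_j\in[0,1]$ with conditional mean $r(x_j,a_j)$. The episode then ends with probability $\alpha$, independently of everything else. This is the random horizon used in~\cite{Mou}. An episode \emph{visits} the states at which it takes an action. The regret is
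\[
\Reg(K):=K\rho_0(v^*)-\alpha\,\E[\text{sum of all rewards received}].
\]
The expected number of visits to a set under $\pi$ is given by the occupancy measure $\rho^\pi:=\sum_{j\ge0}\gamma^j\rho_0(P^\pi)^j$. It has mass $1/\alpha$ and satisfies
\begin{equation}\label{eq:flow}
\rho^\pi(u-\gamma P^\pi u)=\rho_0(u),\qquad\gamma\rho^\pi P^\pi\le\rho^\pi .
\end{equation}

\section{From Bellman certificates to the algorithm}\label{sec:alg}

\subsection{Population-level certificates}
For two candidates $f$ and $g$, the difference of their Bellman errors does not involve the reward:
\[
\Err_{f,g}:=(f-\T f)-(g-\T g)=f-g-\gamma P(v_f-v_g).
\]
If $\Err_{f,g}$ were known, correlating it with observed temporal differences would tell $f$ and $g$ apart. For this purpose it is enough to know $\Err_{f,g}$ up to an error proportional to the size of $v_f-v_g$. We measure that size by the pointwise seminorm
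\[
Du(x):=\inf_{c\in\R,\ \xi\in\R^d}\Big\{\int|u(x+\sqrt\eta z)-c-\xi^\top z|\,\Gamma(z)\,dz+\sqrt\eta\,|\xi|\Big\}.
\]
Here $\Gamma:=\varphi_{2c_0}$, with $c_0$ from Lemma~\ref{lem:kernel}. For smooth $u$, the seminorm behaves like $\eta(|\nabla u|+|\nabla^2u|)$. Subtracting an affine function from $u$ shows that
\begin{equation}\label{eq:dual}
|q|\le\theta\Gamma,\quad\int q=0,\quad\Big|\int zq\Big|\le\theta\sqrt\eta
\qquad\Longrightarrow\qquad\Big|\int u(x+\sqrt\eta z)q(z)\,dz\Big|\le\theta Du(x).
\end{equation}
Suppose a known operator $\widehat P$ satisfies $|\widehat Pu-Pu|\le\theta Du$. Then the \emph{certificate}
\begin{equation}\label{eq:cert}
\phi_{f,g}:=\big[f-g-\gamma\widehat P(v_f-v_g)-\theta D(v_f-v_g)\big]_+
\end{equation}
is a known function, and
\begin{equation}\label{eq:sandwich}
\phi_{f,g}\le(\Err_{f,g})_+\le\phi_{f,g}+2\theta D(v_f-v_g).
\end{equation}
Ellipticity will let us absorb the last term as soon as $\theta$ is inverse polylogarithmic in $K/\eta$.

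\subsection{A coarse table of increments}
With a small constant $c_1$ and large constants $C$, set
\[
\theta=\frac{c_1}{H\ell^2\log K},\quad s=\theta^{12},\quad R=R_0+CH\log K,\quad M=\Big\lceil\frac{C\log(KAR/\theta)}{\eta\,s^{2d+2}}\Big\rceil .
\]
A \emph{cell} is a cube of the grid $s\mathbb Z^d$ that meets the ball of radius $R$. A \emph{bin} is a cube of that grid that meets the ball of radius $\sqrt{8c_0\log(1/\theta)}$.

A cell-action pair becomes \emph{calibrated} at the end of the episode in which it is visited for the $M$-th time. Let $z_1,\dots,z_M$ be its first $M$ rescaled increments. Let $\widetilde p$ be their histogram density on the bins, set to zero elsewhere. Define
\[
\widehat p(z)=\widetilde p(z)+(c+\xi^\top z)\one\{|z|\le1\},
\]
where $c$ and $\xi$ are chosen so that $\int\widehat p=1$ and $\int z\widehat p=M^{-1}\sum_iz_i$. For $(x,a)$ in the pair, put $\widehat Pu(x,a)=\int u(x+\sqrt\eta z)\widehat p(z)\,dz$. This entry is never updated again. The table holds no rewards and is never used for planning.

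\subsection{Data-driven algorithm}
With a large constant $c_2$, we first restrict the class to
\[
\F_0:=\big\{f\in\F:\ \|f\|_\infty\le2,\ \ \|Dv_f\|_\infty+\|f-G_\eta v_f\|_\infty\le c_2\ell^2\eta\big\}.
\]
For $g\in\F_0$ and a transition $(x,a,y,x')$, define the temporal difference and a proxy for its variance:
\[
\delta_g:=\alpha y+\gamma v_g(x')-g(x,a),\qquad
\sigma_g^2(x):=6\alpha+c_3\min_c\int\big(v_g(x+\sqrt\eta z)-c\big)^2\,\Gamma(z)\,dz .
\]
By Lemma~\ref{lem:kernel}(b), we can choose $c_3$ so that $\mathrm{Var}(\delta_g\mid x,a)\le\sigma_g^2(x)$.

Let $\mathcal K_k$ be the set of state-action pairs calibrated before episode $k$. Define the weights and scores
\[
w^k_{f,g}:=\one_{\mathcal K_k}\min\{\phi_{f,g}/\sigma_g^2,\,1\},\qquad
\mathcal S_k(f,g):=\sum_{i<k}\ \sum_{\text{steps of episode }i}w^i_{f,g}\Big(\frac12\sigma_g^2w^i_{f,g}-\delta_g\Big).
\]
A large score is evidence against $f$. Let $n_k$ be the number of steps before episode $k$, and let $\varepsilon$ be the misspecification level of Assumption~\ref{as:real}. Put $\iota=\log(K^2|\F|)$ and $\tau_k=8\iota+2\alpha n_k\varepsilon^2$. Episode $k$ has two steps.
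\begin{enumerate}
\item Let $\F_k$ consist of those $f\in\F_0$ such that $|f-\gamma\widehat Pv_f|\le3\alpha$ on $\mathcal K_k$, and $\mathcal S_k(f,g)\le\tau_k$ for all $g\in\F_0$.
\item Choose $f_k\in\F_k$ to maximize the average of $v_f$ over the past initial states, and play $\pi_k=\pi_{f_k}$.
\end{enumerate}
For $k=1$ any member of $\F_1$ may be chosen. If $\F_k$ is empty, any policy may be played. We call this procedure the \emph{certified tournament}.

\section{Theoretical guarantees}\label{sec:theory}

\subsection{Technical assumptions}\label{sec:assume}
The learner knows a constant $\kappa\ge1$ for which the first two assumptions hold.

\begin{assumption}[uniform ellipticity]\label{as:ell}
For all $x$, we have $\kappa^{-1}I\preceq\Lambda(x)\preceq\kappa I$.
\end{assumption}

\begin{assumption}[coefficient regularity]\label{as:reg}
Each $b^a$ is bounded by $\kappa$ and is $\kappa$-Lipschitz. The first and second derivatives of $\Lambda$ are bounded by $\kappa$.
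\end{assumption}

\begin{assumption}[approximate realizability]\label{as:real}
The class $\F$ is a finite set of bounded measurable functions. For a known $\varepsilon\in[0,1]$, some $\bar f\in\F$ satisfies $\|\bar f-\T\bar f\|_\infty\le\alpha\varepsilon$.
\end{assumption}

The case $\varepsilon=0$ says that $Q^*\in\F$. Unlike~\cite{Mou}, we need no lower bound on $\beta$, no coverage or density condition, and no convexity, smoothness or moment comparison for the class. On the other hand, that work permits continuous actions and stable drifts of linear growth, and it measures misspecification in a weaker norm.

\subsection{Regret of the certified tournament}

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{as:ell}--\ref{as:real}, for all $\beta,\eta\in(0,1]$, the certified tournament satisfies
\[
\Reg(K)\le C\sqrt{A\cdot\Vol\cdot\log K}\,\Big(\sqrt{K\log(K|\F|)}+K\varepsilon\Big)+CAR_0^d\,(HL)^{c_\star d},
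\]
where $L=\log(KAHR_0/\eta)$ and $c_\star$ is a universal constant. Moreover, $\Vol\le CH^d$.
\end{theorem}

\noindent The proof is in Section~\ref{sec:pf-upper}. The leading term is that of a contextual bandit with $A\cdot\Vol$ arms. It contains neither $\eta$ nor $H$, although an episode has about $H/\eta$ steps. The additive term is the cost of filling the table. It does not depend on $\F$, and for fixed $d$ it is polynomial in $H$.

\paragraph{Examples:}
\begin{itemize}
\item \textbf{Confined systems:} Suppose that $b^a(x)^\top x\le-|x|/2$ for all $a$ and all $|x|\ge R_1$, where $R_1\ge\max(R_0,C)$. Lemma~\ref{lem:volume} gives $\Vol\le C(R_1+\log H)^d$. The leading term is then polynomial in $R_1$, even when barriers inside the ball make mixing times exponential in $R_1$.
\item \textbf{Infinite classes:} As in~\cite{Mou}, take candidates $f=v+\eta q$, and write $Q^*=v^\circ+\eta q^\circ$. Dynkin's formula gives $\|f-\T f\|_\infty\le C\eta(\|v-v^\circ\|_{C^2}+\|q-q^\circ\|_\infty)$. The algorithm can therefore be run on a net. If a realizable class has metric entropy $O(t^{-\omega})$ at scale $t$ in this norm, the regret is $\widetilde O(K^{(1+\omega)/(2+\omega)})$ for every $\omega>0$, with the other parameters fixed. This is $K$ times the usual regression rate.
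\end{itemize}

\subsection{A matching lower bound}

\begin{theorem}\label{thm:lower}
Let $d\ge2$, $A\ge2d+1$, $\eta\in(0,1]$ and $H\ge C$. Let $C\log^dH\le V\le H^d$, let $m\ge1$ be an integer, and let $K\ge mAV$. There is a family of at most $(AV)^m$ problems with the following properties. They satisfy Assumptions~\ref{as:ell} and~\ref{as:reg} with $\kappa=1$, and they have $\Vol\le V$ and $R_0\le4mH^2$. They share $\Lambda=I$, the reward function and the initial law. Every algorithm, even one that knows the family, has
\[
\Reg(K)\ge c\sqrt{\frac{mAVK}{\log^dH}}
\]
on some member.
\end{theorem}

\noindent The proof is in Section~\ref{sec:pf-lower}. Let $\F$ consist of the optimal $Q$-functions of the family, so that $\log|\F|\le m\log(AV)$. Once the additive term in Theorem~\ref{thm:upper} is dominated, the two bounds agree up to logarithmic factors. Taking $V=H^d$ shows that the worst case under Assumptions~\ref{as:ell} and~\ref{as:reg} is $\widetilde\Theta(\sqrt{AH^dK\log|\F|})$.

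\subsection{Necessity of the assumptions}

\begin{proposition}\label{prop:necessary}
In each of the following cases the dynamics are known and $x_0=0$. There is a family of $O(K^2)$ reward functions, and hence a realizable class of that size, on which every algorithm has the stated worst-case regret.
\begin{enumerate}
\item[(a)] If $d=2$, $\Lambda=0$, the drifts are $0,e_1,e_2$, $\beta=1$ and $\eta=1/(32K)$, then $\Reg(K)\ge K/20$.
\item[(b)] For every $\epsilon>0$ there are $\lambda,\beta>0$ with the following property. If $dX_t=(X_t+\lambda a_t)\,dt+dB_t$, $\mathbb A=\{\pm1\}$ and $\eta=\log(3/2)$, then $\Reg(K)\ge K^{1-\epsilon}$ for all large $K$.
\end{enumerate}
\end{proposition}

\noindent The proof is in Section~\ref{sec:pf-nec}. In case (a) the volume is bounded but there is no noise. In case (b) the noise is elliptic, but the reachable region grows exponentially in time.

\section{Proofs}\label{sec:proofs}

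\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:pf-upper}
Write $\bar v=v_{\bar f}$ and $\bar\sigma=\sigma_{\bar f}$. Since $\T$ is a $\gamma$-contraction in the supremum norm,
\begin{equation}\label{eq:fbar}
\|\bar f-Q^*\|_\infty\le\varepsilon,\qquad\|\bar f\|_\infty\le2,\qquad|\bar f-\gamma P\bar v|\le2\alpha .
\end{equation}
The proof uses four lemmas. The first is the regularity estimate. It asks for no smoothness of either $u$ or $\pi$.

\begin{lemma}\label{lem:elliptic}
Let $\pi$ be a policy, and let $\|\cdot\|$ be the supremum norm or the norm of $\mathbb L^1(\rho^\pi)$. Every bounded measurable $u$ satisfies
\[
\|Du\|\le C\ell^2\big(\eta\|u\|+\|u-\gamma P^\pi u\|\big).
\]
\end{lemma}

The second lemma is where the volume enters.

\begin{lemma}\label{lem:envelope}
For every policy $\pi$ and state $x$, we have $\E_x^\pi\sum_j\gamma^j\bar\sigma^2(x_j)\le C$. Moreover, there is a measure $\mu$ of mass at most $C\,\Vol$ such that $\bar\sigma^2\rho^\pi\le\mu$ for every policy $\pi$.
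\end{lemma}

\begin{lemma}\label{lem:table}
With probability at least $1-1/K$, the bound $|\widehat Pu-Pu|\le\theta Du$ holds for all bounded measurable $u$, at all pairs that are ever calibrated.
\end{lemma}

Let $\nu_k$ be the measure on $\R^d\times\mathbb A$ given by
\[
\nu_k(w):=\int\bar\sigma^2(x)\,(\one_{\mathcal K_k}w)(x,\pi_k(x))\,\rho^{\pi_k}(dx).
\]

\begin{lemma}\label{lem:test}
With probability at least $1-C/K$, the event of Lemma~\ref{lem:table} holds, and for every $k\le K$ we have $\bar f\in\F_k$ and
\[
\sum_{i<k}\nu_i\big((w^k_{f,\bar f})^2\big)\le C\tau_k\qquad\text{for all }f\in\F_k .
\]
\end{lemma}

These lemmas are proved in Sections~\ref{sec:pf-elliptic}--\ref{sec:pf-test}. We first deduce the theorem from them.

Work on the event of Lemma~\ref{lem:test}. By Hoeffding's inequality and the choice of $f_k$, outside a further event of probability $C/K$,
\begin{equation}\label{eq:optimism}
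\rho_0(v_{f_k}-\bar v)\ge-\zeta_k,\qquad\zeta_k:=C\sqrt{\iota/k},\qquad\text{for all }k\le K.
\end{equation}
The excluded events add at most $C$ to the regret.

\paragraph{Step 1: regret and Bellman error.} Fix $k$. Write $f=f_k$, $\pi=\pi_k$, $\rho=\rho^\pi$, and let $\|\cdot\|_1$ be the norm of $\mathbb L^1(\rho)$. Functions of $(x,a)$ are evaluated at $a=\pi(x)$. Put
\[
u=v_f-\bar v,\qquad\Delta=\bar v-\bar f\ge0,\qquad\chi=u-\gamma P^\pi u,\qquad e_k=\rho\big((\Err_{f,\bar f})_+\big).
\]
Since $\pi$ is greedy for $f$, we have $\chi=\Err_{f,\bar f}-\Delta$. By~\eqref{eq:flow} and~\eqref{eq:optimism}, $\rho(\chi)\ge-\zeta_k$. It follows that
\begin{equation}\label{eq:chi}
\rho(\Delta)\le e_k+\zeta_k,\qquad\|\chi\|_1=2\rho(\chi_+)-\rho(\chi)\le2e_k+\zeta_k .
\end{equation}
Also $\Delta\ge\bar v-\gamma P^\pi\bar v-\alpha r-\alpha\varepsilon$, so~\eqref{eq:flow} gives $\rho(\Delta)\ge\rho_0(\bar v-v^\pi)-\varepsilon$. With~\eqref{eq:fbar}, this yields
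\begin{equation}\label{eq:subopt}
\rho_0(v^*-v^\pi)\le e_k+\zeta_k+2\varepsilon .
\end{equation}

\paragraph{Step 2: the certificate captures the error.} Let $J=\lceil H\eta^{-1}\log K\rceil$ and expand
\[
u=\sum_{j<J}(\gamma P^\pi)^j\chi+(\gamma P^\pi)^Ju .
\]
By~\eqref{eq:flow}, $\|u\|_1\le J\|\chi\|_1+4/(\alpha K)$. Lemma~\ref{lem:elliptic} then gives $\|Du\|_1\le CH\ell^2(\|\chi\|_1\log K+1/K)$. For $c_1$ small enough,
\begin{equation}\label{eq:absorb}
2\theta\|Du\|_1\le\tfrac14\|\chi\|_1+1/K .
\end{equation}

Next we bound the error at uncalibrated pairs. Apply~\eqref{eq:dual} to $q=p_{x,a}-\varphi_1$, with a constant in place of $\theta$. By Lemma~\ref{lem:kernel}(b,d),
\begin{equation}\label{eq:crude}
|Pv-G_\eta v|\le C\,Dv\qquad\text{for all bounded }v .
\end{equation}
Thus every $g\in\F_0$ has $|g-\gamma Pv_g|\le C\ell^2\eta$, and so $|\Err_{f,\bar f}|\le C\ell^2\eta$ everywhere.

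On $\mathcal K_k$, the definition of $\F_k$ gives $\phi_{f,\bar f}\le6\alpha\le\bar\sigma^2$. Hence $\phi_{f,\bar f}=\bar\sigma^2w_k$ there, where $w_k:=w^k_{f_k,\bar f}$. Let $N_k$ be the conditionally expected number of steps that episode $k$ takes outside $\mathcal K_k$. By~\eqref{eq:sandwich}, \eqref{eq:chi} and~\eqref{eq:absorb},
\[
e_k\le\nu_k(w_k)+\tfrac14(2e_k+\zeta_k)+1/K+C\ell^2\eta N_k .
\]
Solve for $e_k$ and insert the result in~\eqref{eq:subopt}:
\begin{equation}\label{eq:episode}
\rho_0(v^*-v^{\pi_k})\le2\nu_k(w_k)+2\zeta_k+2\varepsilon+2/K+C\ell^2\eta N_k .
\end{equation}

\paragraph{Step 3: summing the certificates.} Let $\bar\mu$ be the product of $\mu$ with counting measure on $\mathbb A$. Its mass $|\bar\mu|$ is at most $CA\,\Vol$. By Lemma~\ref{lem:envelope}, $\nu_k$ has a density $z_k\in[0,1]$ with respect to $\bar\mu$. With $Z_k=\sum_{i<k}z_i$, we have pointwise
\[
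\sum_kz_k\one\{Z_k<1\}\le2,\qquad
\sum_k\frac{z_k^2}{Z_k}\one\{Z_k\ge1\}\le2\sum_{k:\,Z_k\ge1}\log\frac{Z_{k+1}}{Z_k}\le2\log K .
\]
Lemma~\ref{lem:test} gives $\int w_k^2Z_k\,d\bar\mu\le C\tau_K$. Use $w_k\le1$ on $\{Z_k<1\}$ and the Cauchy--Schwarz inequality on its complement:
\[
\sum_k\nu_k(w_k)\le2|\bar\mu|+C\sqrt{K\tau_K\,|\bar\mu|\log K}.
\]
We also have $\E\tau_K\le8\iota+2K\varepsilon^2$ and $\sum_k\zeta_k\le C\sqrt{K\iota}$. By Jensen's inequality and $\Vol\ge1$, these contributions give the leading term of the theorem. The remainder $2|\bar\mu|$ is at most $CAH^d$ by Lemma~\ref{lem:volume}.

\paragraph{Step 4: the cost of calibration.} Before it is calibrated, a cell-action pair receives at most $M+1/\alpha$ visits in expectation. There are at most $A(CR/s)^d$ pairs. By Lemma~\ref{lem:volume}(a), an episode leaves the ball of radius $R$ with probability at most $1/K$. Therefore
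\[
\ell^2\eta\sum_k\E N_k\le\ell^2\eta\Big\{A(CR/s)^d\Big(M+\frac1\alpha\Big)+\frac1\alpha\Big\}.
\]
Since $1/\theta\le CHL^3$, $R\le CR_0HL$ and $\eta/\alpha\le2H$, the right side is at most $CAR_0^d(HL)^{c_\star d}$. Summing~\eqref{eq:episode} over $k$ proves the theorem. \qed

\subsubsection{Some technical lemmas}\label{sec:tech}
The next two lemmas are proved in Appendix~\ref{app:tech}. Write $\mathsf m(x,a)=\int zp_{x,a}(z)\,dz$.

\begin{lemma}\label{lem:kernel}
There is an integer $c_0\ge4\kappa$ for which the following statements hold.
\begin{enumerate}
\item[(a)] For every policy $\pi$, every $j\ge1$ and $t=j\eta$,
\[
C^{-1-t}G_{t/c_0}\le(P^\pi)^j\le C^{1+t}G_{c_0t}.
\]
Consequently, for each constant $C'$ there is $C$ such that $\rho^\pi G_t\le C\rho^\pi$ for all $t\in[\eta,C']$.
\item[(b)] $p_{x,a}\le C\varphi_{c_0}$ and $|p_{x,a}-\varphi_{\Lambda(x')}|\le C(\sqrt\eta+|x-x'|)\varphi_{c_0}$.
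\item[(c)] $|p_{x,a}(z)-p_{x',a}(z')|\le C(|x-x'|^{1/2}+|z-z'|)$.
\item[(d)] $|\mathsf m(x,a)|\le\kappa\sqrt\eta$ and $|\mathsf m(x,a)-\mathsf m(x',a)|\le C\sqrt\eta\,|x-x'|$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:volume}
\begin{enumerate}
\item[(a)] Under any strategy, the continuous path of an episode gets to distance $t$ from its start with probability at most $Ce^{-ct/H}$. In particular, $\Vol\le CH^d$.
\item[(b)] Let $R_1\ge C$, and let $\rho_0$ be supported in $\{|x|\le R_1\}$. Suppose that $b^a(x)^\top x\le-|x|/2$ for all $a$ whenever $R_1\le|x|\le R_1+4\kappa(2d+1)\log H$. Then $\Vol\le C(R_1+\log H)^d$.
\end{enumerate}
\end{lemma}

\subsubsection{Proof of Lemma~\ref{lem:elliptic}}\label{sec:pf-elliptic}
We freeze the coefficients over a short time window. Take an integer $1\le n\le1/\eta$ and put $t_n=n\eta$. Define $D_n$ like $D$, with $n^{-1/2}|\xi|$ in place of $\sqrt\eta|\xi|$. Then $Du\le D_nu\le\|u\|_\infty$.

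Fix $x$, and let $\mathcal G$ be convolution with $\varphi_{\eta\Lambda(x)}$. We have
\begin{equation}\label{eq:telescope}
u=\mathcal G^nu+\sum_{j=0}^{n-1}\mathcal G^j(u-\mathcal Gu).
\end{equation}
Subtracting an affine function and using Lemma~\ref{lem:kernel}(b,d), we get for every $y$
\begin{equation}\label{eq:freeze}
|u-\mathcal Gu|(y)\le|u-P^\pi u|(y)+C\big(\sqrt{t_n}+|x-y|\big)D_nu(y).
\end{equation}

We claim that, for bounded $F$ and $0\le j\le n$,
\begin{equation}\label{eq:smooth}
D_n(\mathcal G^jF)(x)\le\frac C{j+1}\,G_{C(j+1)\eta}|F|(x).
\end{equation}
For $j=0$, take $c=0$ and $\xi=0$. For $j\ge1$, let $\Phi=\varphi_{j\Lambda(x)}$, so that
\[
\mathcal G^jF(x+\sqrt\eta z)=\int F(x+\sqrt\eta y)\,\Phi(y-z)\,dy .
\]
Choose $c+\xi^\top z$ to be the Taylor polynomial of this function at $z=0$. We have $|\nabla\Phi|\le Cj^{-1/2}\varphi_{2\kappa j}$ and $|\nabla^2\Phi|\le Cj^{-1}\varphi_{2\kappa j}$. The first bound controls $n^{-1/2}|\xi|$, because $(nj)^{-1/2}\le1/j$. The second, together with $|z|^2\Gamma\le C\varphi_{4c_0}$, gives
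\begin{align*}
\int\big|\Phi(y-z)-\Phi(y)+z^\top\nabla\Phi(y)\big|\,\Gamma(z)\,dz
&\le\frac Cj\int_0^1\!\!\int\varphi_{2\kappa j}(y-tz)\,\varphi_{4c_0}(z)\,dz\,dt\\
&\le\frac Cj\,\varphi_{2\kappa j+4c_0}(y).
\end{align*}
This proves~\eqref{eq:smooth}.

Now apply the seminorm $D_n(\cdot)(x)$ to~\eqref{eq:telescope}, and use~\eqref{eq:freeze}, \eqref{eq:smooth} and $|y|\varphi_t(y)\le C\sqrt t\,\varphi_{2t}(y)$. The resulting bound no longer involves the frozen covariance:
\[
D_nu\le\frac Cn\,G_{Ct_n}|u|+\sum_{j=1}^n\frac Cj\,G_{Cj\eta}\big(|u-P^\pi u|+\sqrt{t_n}\,D_nu\big).
\]
Each $G_t$ here is bounded by a constant in both norms, by Lemma~\ref{lem:kernel}(a). Since $\sum_{j\le n}1/j\le\ell$, there is a constant $C'\ge1$ with
\[
\|D_nu\|\le\frac{C'}n\|u\|+C'\ell\,\|u-P^\pi u\|+C'\ell\sqrt{t_n}\,\|D_nu\| .
\]
Choose $n=\lfloor(2C'\ell)^{-2}/\eta\rfloor$. If $n\ge1$, the last term can be absorbed, and $1/n\le C\ell^2\eta$. The lemma follows, since $\|u-P^\pi u\|\le\|u-\gamma P^\pi u\|+C\eta\|u\|$ by~\eqref{eq:flow}. If $n=0$, then $\ell^2\eta\ge c$, and the trivial bound $Du\le G_{2c_0\eta}|u|$ suffices. \qed

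\subsubsection{Proof of Lemma~\ref{lem:envelope}}

\paragraph{Total variance.} Let $F=\bar v+2\in[0,4]$ and $\Pi=(P^\pi)^{2c_0^2}$. Since $\bar v\ge\bar f(\cdot,a)$ for each $a$, \eqref{eq:fbar} gives $P^\pi F\le F+4\alpha$. Hence $F-\Pi F\ge-C\alpha$, and so $2F(F-\Pi F)\le8(F-\Pi F)+C\alpha$. It follows that
\[
\Pi\big[(F-F(x))^2\big](x)=\big[\Pi F^2-F^2+2F(F-\Pi F)\big](x)\le(\Pi-I)(F^2-8F)(x)+C\alpha .
\]
By~\eqref{eq:flow} with $\rho_0$ a point mass, the expected discounted sum of $(P^\pi-I)u$ is at most $C\|u\|_\infty$ in absolute value. The same then holds for $(\Pi-I)u$. Finally, $G_{2c_0\eta}\le C\Pi$ by Lemma~\ref{lem:kernel}(a). These facts prove the first claim.

\paragraph{The dominating measure.} Let $J=\lceil1/\eta\rceil$ and fix a policy $\pi'$. For $j<J$, Lemma~\ref{lem:kernel}(a) gives $(P^\pi)^j\le C(P^{\pi'})^{c_0^2j}$. Splitting the series for $\rho^\pi$ at $J$, we obtain
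\[
\rho^\pi\le C\rho^{\pi'}+C\rho^\pi G_{c_0J\eta}.
\]
Let $m_S^\pi$ be the supremum over a unit cube $S$ of the density of $\rho^\pi G_{c_0J\eta}$. Since $J\eta\in[1,2]$, we have $\varphi_{c_0J\eta}(x-y)\le C\varphi_{4c_0}(x'-y)$ for all $x,x'\in S$ and all $y$. Hence
\[
m_S^\pi\int_S\bar\sigma^2\,dx\le C\int_S\bar\sigma^2\,d(\rho^\pi G_{4c_0})\le C\int_S\bar\sigma^2\,d\rho^\pi\le C\,\PP^\pi(\text{an episode visits }S).
\]
The last step applies the first claim at the first visit to $S$. The measure
\[
\mu=C\bar\sigma^2\rho^{\pi'}+C\sum_S\big(\sup_\pi m_S^\pi\big)\,\bar\sigma^2\one_S\,dx
\]
dominates every $\bar\sigma^2\rho^\pi$, and its mass is at most $C(1+\Vol)\le C\,\Vol$. \qed

\subsubsection{Proof of Lemma~\ref{lem:table}}
Fix a cell-action pair. Its visits occur at stopping times. Given the past, $z_i$ has density $p_{x',a}$ for some $x'$ in the cell. The centered bin indicators are bounded martingale differences, and the centered $z_i$ are sub-Gaussian martingale differences by Lemma~\ref{lem:kernel}(b). If fewer than $M$ visits occur, we pad both sequences with zeros.

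Apply Azuma's inequality and a union bound over pairs and bins. With probability at least $1-1/K$, every bin frequency is within $s^{d+1}$ of the average of its conditional means. On the same event, every sample mean is within $s\sqrt\eta$ of the corresponding average.

Let $x$ be any point of the cell. By Lemma~\ref{lem:kernel}(c), $|\widetilde p-p_{x,a}|\le C\sqrt s=C\theta^6$ on the bins, where $\Gamma\ge c\theta^4$. Off the bins, $p_{x,a}\le Ce^{-|z|^2/(4c_0)}\Gamma\le C\theta^2\Gamma$. Thus $|\widetilde p-p_{x,a}|\le C\theta^2\Gamma$ everywhere.

By Lemma~\ref{lem:kernel}(d), the sample mean is within $Cs\sqrt\eta$ of $\mathsf m(x,a)$. The affine correction therefore has $|c|+|\xi|\le C\theta^2$. For $c_1$ small, $q=\widehat p-p_{x,a}$ meets the hypotheses of~\eqref{eq:dual}. \qed

\subsubsection{Proof of Lemma~\ref{lem:test}}\label{sec:pf-test}
Apply Lemma~\ref{lem:elliptic} in the supremum norm to $\bar v$ and $\pi_{\bar f}$. By~\eqref{eq:fbar}, it gives $D\bar v\le C\ell^2\eta$. Together with~\eqref{eq:crude}, this shows that $\bar f\in\F_0$ when $c_2$ is large. On the event of Lemma~\ref{lem:table}, and for $c_1$ small, we also have $|\bar f-\gamma\widehat P\bar v|\le2\alpha+\theta D\bar v\le3\alpha$ on $\mathcal K_k$.

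Fix a pair $(f,g)$ in $\F_0$, one of which is $\bar f$. All sums below run over the steps before episode $k$, and $w$ is the weight in force at each step. Put
\[
\Sigma_k=\sum\sigma_g^2w^2,\qquad\mathcal M_k=\sum w\big(\delta_g-(\T g-g)\big),
\]
so that
\[
\mathcal S_k(f,g)=\tfrac12\Sigma_k-\sum w(\T g-g)-\mathcal M_k .
\]
The increments of $\mathcal M$ are centered and bounded by $5$, with conditional variances at most $\sigma_g^2w^2$. Hence $\exp(\pm\mathcal M/8-\Sigma/64)$ are supermartingales. By Ville's inequality, with probability at least $1-C/K$,
\[
|\mathcal M_k|\le\Sigma_k/8+8\iota\qquad\text{for all }k\text{ and all such pairs.}
\]
Since $\sigma_g^2\ge\alpha$, we also have $\alpha\varepsilon\sum w\le\Sigma_k/8+2\alpha n_k\varepsilon^2$.

Suppose that $f=\bar f$. Then $\T g-g\ge\Err_{\bar f,g}-\alpha\varepsilon$, and~\eqref{eq:sandwich} gives $w\Err_{\bar f,g}\ge w\phi_{\bar f,g}\ge\sigma_g^2w^2$. Therefore $\mathcal S_k(\bar f,g)\le-\Sigma_k/4+\tau_k\le\tau_k$. This proves that $\bar f\in\F_k$.

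Suppose that $g=\bar f$. Then $|\T g-g|\le\alpha\varepsilon$, so $\mathcal S_k(f,\bar f)\ge\Sigma_k/4-\tau_k$. Every $f\in\F_k$ thus has $\Sigma_k\le8\tau_k$.

It remains to pass to conditional expectations in this second case. Let $Y_i$ be the contribution of episode $i$ to $\Sigma_k$, and let $\E_i$ condition on the earlier episodes. Table entries are frozen, so $\E_iY_i=\nu_i((w^k_{f,\bar f})^2)$ for $i<k$. Expanding the square and using the first claim of Lemma~\ref{lem:envelope} gives $\E_iY_i^2\le C'\E_iY_i$. With $\lambda=1/C'$, we get $\E_ie^{-\lambda Y_i}\le\exp(-\lambda\E_iY_i/2)$. By Ville's inequality, with probability at least $1-1/K$,
\[
\sum_{i<k}\E_iY_i\le2\Sigma_k+2C'\iota\qquad\text{for all }f\text{ and }k.
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:pf-lower}
We build $m$ distant arenas, each filled with wells. Entering a well takes time of order $H$, so an episode can test only a few of them. In the base model all strategies have the same value. In a perturbed model, one action at one well of each arena is slightly better. The arenas play the role of the contexts in the bandit lower bound of~\cite{ADKLS}.

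\paragraph{The base model.} Let $h=\log H+C_0$ and $W=C_1h$, for large constants $C_0$ and $C_1$. Arena $q\in\{1,\dots,m\}$ has center $z_q=4qH^2e_1$, and $\rho_0$ is uniform on the centers. The wells of arena $q$ are the $N=n_0^d$ points
\[
z_q+20W\big(\mathbf n+(\tfrac12,\dots,\tfrac12)\big),\qquad\mathbf n\in\{0,\dots,n_0-1\}^d .
\]
Put $R_1=20W\sqrt d\,(n_0+1)$. Let $n_0$ be the largest integer with $C_2R_1^d\le V$, for a large constant $C_2$. Then $R_1\le H$ and $cV/\log^dH\le N\le V$.

Let $\psi(t)=1/(1+e^{t-2h})$ on $[h,3h]$. Extend it to a smooth nonincreasing function that equals $1$ for $t\le h-1$ and $0$ for $t\ge3h+1$, with $|\psi'|+|\psi''|\le Ce^{-h}$ outside $[h,3h]$. Define
\[
v_0(x)=\frac12+\frac14\sum_{\text{wells }o}\psi(|x-o|)\ \in\ \Big[\frac12,\frac34\Big].
\]
Let $\mathsf b=\frac12-\psi$ on $[h,3h]$ and $\mathsf b=-\frac14$ on $[3h+10,5W]$, with linear interpolation in between. The \emph{radial field} of a well $o$ is
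\[
\Big(\mathsf b(t)-\frac{d-1}{2t}\Big)\frac{x-o}t,\qquad t=|x-o| .
\]
Under this field, $|X-o|$ is a scalar diffusion with drift $\mathsf b$ and unit variance.

There are $2d$ steering actions. The other $A-2d$ actions are called \emph{arms}. Their drifts are prescribed as follows.
\begin{itemize}
\item An arm follows the radial field where $h\le|x-o|\le5W$.
\item A steering action follows the radial field where $h\le|x-o|\le3h$. It equals its own vector $\pm e_i/2$ at points within $R_1$ of a center and at least $4h$ from every well.
\item Every action has drift $-\frac12(x-z_q)/|x-z_q|$ where $2R_1\le|x-z_q|\le H^2$.
\end{itemize}
For large $H$, each action's prescription is bounded by $3/5$ and is $\frac12$-Lipschitz on its domain. We extend it to $\R^d$ with the same bounds, using Kirszbraun's theorem and projection onto a ball.

Denote the base generator and kernel by $\gen_0^a$ and $P_0$. On $[h,3h]$ we have $\frac12\psi''+\mathsf b\psi'=0$. Hence $|\gen_0^av_0|\le Ce^{-h}\le\beta/4$ everywhere. We use the deterministic reward $r=(v_0-\gamma P_0v_0)/\alpha$. By Dynkin's formula, $\alpha r$ is the base-model expectation of
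\[
I:=\int_0^\eta e^{-\beta t}(\beta v_0-\gen_0^av_0)(X_t)\,dt\ \in[0,\alpha].
\]
Thus $r\in[0,1]$.

\paragraph{The perturbations.} Each arena has $n=N(A-2d)$ well-arm pairs. A parameter $\vartheta$ selects one pair $(o,a)$ in each arena. In model $\vartheta$, the drift of each selected arm $a$ is increased by $\epsilon\nabla v_0$ on the ball $B_o=\{|x-o|\le3h+1\}$ of its selected well. For $\epsilon\le c$, Assumptions~\ref{as:ell} and~\ref{as:reg} hold with $\kappa=1$. Lemma~\ref{lem:volume}(b), applied about each center, gives $\Vol\le CR_1^d\le V$.

For a pair $\omega=(o,a)$, let $T_\omega$ be the integral of $|\nabla v_0(X_t)|^2$ over the times in an episode at which $X_t\in B_o$ and arm $a$ is held. Let $T_\vartheta$ be the sum of $T_\omega$ over the selected pairs.

In every model, $\gen^av_0^2\ge|\nabla v_0|^2-\beta$. It\^o's formula for $e^{-\beta t}v_0^2(X_t)$ then gives $\E\sum_\omega T_\omega\le C$, from every state and under every strategy. A single step contributes at most $C$ to this sum. Expanding the square, we find that any partial sum $T'$ of the $T_\omega$ satisfies
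\begin{equation}\label{eq:kac}
\E T'\le C,\qquad\E T'^2\le C\,\E T' .
\end{equation}

By telescoping, the value of a strategy in model $\vartheta$ is $\frac12+\E\sum_j\gamma^{j+1}(P_\vartheta-P_0)v_0(x_j,a_j)$. Let $\mathsf t(x,a)$ be the expected increment of $T_\vartheta$ in one step of model $\vartheta$. By Dynkin's formula, $\gamma(P_\vartheta-P_0)v_0$ is the sum of $\E_0I-\E_\vartheta I$ and a number in $[\gamma\epsilon\mathsf t,\epsilon\mathsf t]$. Girsanov's theorem and Pinsker's inequality give $|\E_0I-\E_\vartheta I|\le\alpha\epsilon\sqrt{\mathsf t}$. By Cauchy--Schwarz, $\alpha\sum_j\gamma^j\E\sqrt{\mathsf t}\le\sqrt{\alpha\,\E T_\vartheta}\le CH^{-1/2}$. Therefore
\begin{equation}\label{eq:value}
\epsilon\big(e^{-1}\E T_\vartheta-CH^{-1/2}\big)\le\text{value}-\tfrac12\le\epsilon\big(\E T_\vartheta+CH^{-1/2}\big).
\end{equation}

\begin{lemma}\label{lem:reach}
In each model $\vartheta$, some strategy has $\E T_\vartheta\ge c_4$.
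\end{lemma}

\noindent The proof is in Section~\ref{sec:pf-reach}. We now show that a learner cannot do as well.

\paragraph{The information bound.} Fix an algorithm, an arena $q$, and the selected pairs in the other arenas. Let $\PP_\omega$ be the law of the whole interaction, including the continuous paths, when $\omega$ is selected in arena $q$. Let $\PP_\varnothing$ be the law when arena $q$ is unperturbed. Let $U_\omega$ be the sum of $T_\omega$ over the $K$ episodes. Put $U=\sum_\omega U_\omega$, where $\omega$ ranges over arena $q$, and $K'=K/m\ge1$.

An episode starts in arena $q'$ with probability $1/m$. By Lemma~\ref{lem:volume}(a), it then reaches the balls $B_o$ of arena $q$ with probability at most $Ce^{-c|q-q'|}$. By~\eqref{eq:kac}, the first two conditional moments of each episode's contribution to $U$ are at most $C/m$. So under each of these laws, $\E U\le CK'$ and $\E U^2\le CK'^2$.

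Girsanov's theorem gives $\mathrm{KL}(\PP_\varnothing\|\PP_\omega)=\epsilon^2\E_\varnothing U_\omega/2$. Let $\varsigma=c_4/20$. The inequalities of Cauchy--Schwarz, Markov and Pinsker give
\[
\E_\omega U_\omega\le\varsigma K'+CK'\,\PP_\omega(U_\omega>\varsigma K')^{1/2},\qquad
\PP_\omega(U_\omega>\varsigma K')\le\frac{\E_\varnothing U_\omega}{\varsigma K'}+\epsilon\sqrt{\E_\varnothing U_\omega}.
\]
Averaging over $\omega$ and using concavity,
\[
\frac1n\sum_\omega\E_\omega U_\omega\le\varsigma K'+CK'\Big(\frac1{\varsigma n}+\epsilon\sqrt{K'/n}\Big)^{1/2}.
\]
Take $\epsilon=c\sqrt{n/K'}$ with $c$ small. This is admissible because $K\ge mAV\ge mn$. The hypothesis $V\ge C\log^dH$ makes $n$ as large a constant as we need. The right side is then at most $2\varsigma K'$.

Now sum over the arenas. For uniformly random $\vartheta$, the expected total of $T_\vartheta$ over $K$ episodes is at most $2\varsigma K$. By~\eqref{eq:value} and Lemma~\ref{lem:reach}, the average regret is at least
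\[
\epsilon K\big(c_4/e-2\varsigma-CH^{-1/2}\big)\ge c\sqrt{mnK}.
\]
Since $n\ge cAV/\log^dH$ and there are $n^m\le(AV)^m$ models, the theorem follows. \qed

\subsubsection{Proof of Lemma~\ref{lem:reach}}\label{sec:pf-reach}
Let $(o,a)$ be the selected pair in the starting arena. The strategy first travels close to $o$, and then holds arm $a$. We analyze it without termination, and account for termination at the end.

\paragraph{Travelling.} Let $z(t)$ start at $z_q$ and follow a shortest path along the edges of the grid $z_q+20W\mathbb Z^d$ to the nearest corner of the grid cube centered at $o$. It then moves straight toward $o$, and stops at distance $2W$. Its speed is $1/(4\sqrt d)$, so the trip takes time at most $CH$. Since $d\ge2$, the path stays at distance at least $2W$ from all wells. Within distance $W$ of the path, the steering drifts are therefore exactly $\pm e_i/2$. To bound the probability of leaving this tube, we may assume that they take these values everywhere.

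At step $j$, push against the largest coordinate of $Y_j=x_j-z(j\eta)$ in absolute value. Then $Y_{j+1}=Y_j+\eta d_j+N(0,\eta I)$, with $|d_j|\le1$ and $d_j^\top Y_j\le-|Y_j|/(4\sqrt d)$. For $F(y)=e^{\lambda\langle y\rangle}$ and a small constant $\lambda$, Taylor's formula gives
\[
\E[F(Y_{j+1})\mid Y_j]\le F(Y_j)\Big\{1-\frac{\lambda\eta|Y_j|}{4\sqrt d\,\langle Y_j\rangle}+C\eta\Big(\lambda^2+\frac\lambda{\langle Y_j\rangle}\Big)\Big\}\le F(Y_j)+C\eta .
\]
By the maximal inequality, $\max_j|Y_j|$ exceeds $W/2$ during the trip with probability at most $CHe^{-\lambda W/2}$. The tracking error moves by more than $W/2$ within some single step with probability at most $CH\eta^{-1}e^{-cW^2/\eta}$. For $C_1$ large, these probabilities sum to at most $1/2$, uniformly in $\eta$. Outside these events, the trip ends with $|X-o|\in[W,3W]$.

\paragraph{Entering the well.} Under arm $a$, the radius $|X-o|$ has drift $\mathsf b+\epsilon\psi'/4$ on $[h,5W]$. Its scale density $\mathsf s(t)=\exp(-2\int_{2h}^t(\mathsf b+\epsilon\psi'/4))$ satisfies
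\[
\mathsf s(t)\asymp e^{-(t-2h)}\ \text{ on }[2h,3h],\qquad\mathsf s(t)\asymp e^{-h+(t-3h)/2}\ \text{ on }[3h,5W].
\]
The radius leaves $(2h,5W)$ through the outer end with probability at most $\int_{2h}^{3W}\mathsf s\big/\int_{2h}^{5W}\mathsf s\le1/4$. Its expected exit time is at most
\[
2\iint_{2h<t<t'<5W}\frac{\mathsf s(t)}{\mathsf s(t')}\,dt'\,dt\le C(e^h+W)\le CH .
\]
So with probability at least $1/2$, it hits $2h$ within time $CH$. With probability at least $c$, it then spends one unit of time in $[2h-1,2h+1]$, where $|\nabla v_0|\ge c$. The whole sequence takes time at most $CH$, which the episode survives with probability at least $e^{-C}$. \qed

\subsection{Proof of Proposition~\ref{prop:necessary}}\label{sec:pf-nec}
In both cases the reward is the indicator of one of $N$ disjoint targets, chosen uniformly at random. Until the target is visited, the interaction is the same as under zero reward. There are $K/\alpha$ visits in expectation, so the target is found with probability at most $K/(\alpha N)$. The learner's expected total normalized reward is therefore at most $K^2/(\alpha N)$.

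\paragraph{Part (a).} The targets are the $N=\eta^{-2}$ points of $\eta\mathbb Z^2\cap(0,1]^2$. Walking to the target and stopping there has value at least $e^{-2}$. Since $K/(\alpha N)\le2K\eta=1/16$, the regret is at least $(e^{-2}-1/16)K\ge K/20$.

\paragraph{Part (b).} The sampled dynamics are $x_{j+1}=\frac32x_j+\frac\lambda2a_j+\xi_j$, with independent $\xi_j\sim N(0,5/8)$. The targets are the intervals $[2\lambda i-\lambda,2\lambda i+\lambda)$ for $1\le i\le N=K^2$. Let $J=\lceil\log_{3/2}(4N)\rceil$ and $z_j=2\lambda i\,(2/3)^{J-j}$, so that $z_0\le\lambda/2$.

Choose $a_j$ opposite in sign to $x_j-z_j$. If $|x_j-z_j|\le3\lambda/5$ and $|\xi_j|\le\lambda/10$, then $|x_{j+1}-z_{j+1}|\le3\lambda/5$. The optimal value is therefore at least $\alpha(\gamma\varpi)^J$, where $\varpi=\PP(|\xi_0|\le\lambda/10)$. For $\beta$ small and $\lambda$ large, this is at least a constant multiple of $K^{-\epsilon/2}$. The learner's total is at most $1/\alpha$, which proves the claim. \qed

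\section{Discussion}\label{sec:disc}
In an elliptic diffusion with bounded drift, realizability suffices for exploration at every discount rate, and the price is the square root of the reachable volume. This settles the statistical side of the exploration question in~\cite{Mou} for such diffusions. The structure that does the work is an $\mathbb L^1$ regularity estimate, where the off-policy theory used Hilbert-space coercivity. Three questions remain.
\begin{itemize}
\item The tournament compares all pairs of candidates and checks uniform bounds on each. We do not know whether the same regret can be reached with a regression oracle.
\item The additive term is $H^{O(d)}$ with an exponent that we have not optimized, so the two bounds match only for large $K$. The table also means that the algorithm is not model-free in the strictest sense. It would be valuable to remove both features.
\item The lower bound needs $d\ge2$, so that the state can move around the wells. The scalar case may be easier.
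\end{itemize}

\appendix
\section{Proofs of the technical lemmas in Section~\ref{sec:tech}}\label{app:tech}

\subsection{Proof of Lemma~\ref{lem:kernel}}
We use two published results. In both, $\Lambda$ satisfies Assumptions~\ref{as:ell} and~\ref{as:reg}.

\begin{proposition}[\cite{Gy}, Theorem 4.6, specialized]\label{prop:gy}
Let $dX_t=b_t\,dt+\Lambda(X_t)^{1/2}dB_t$ with $X_0=x$, where $b_t$ is bounded and progressively measurable. The equation with drift $\bar b(t,y)=\E[b_t\mid X_t=y]$ and diffusion matrix $\Lambda$ has a weak solution with the same one-dimensional marginals as $X$.
\end{proposition}

\begin{proposition}[\cite{MPZ}, Theorem 1.2, for bounded drift]\label{prop:mpz}
Let $\bar b(t,y)$ be measurable and bounded by $\kappa$. The equation with drift $\bar b$ and diffusion matrix $\Lambda$ has a unique weak solution. For $0<t\le2$, its density satisfies
\[
C^{-1}\varphi_{t/C}(y-x)\le p(t,x,y)\le C\varphi_{Ct}(y-x).
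\]
If $\bar b$ is also $\kappa$-Lipschitz in space, then $|\nabla_xp|+|\nabla_yp|\le Ct^{-1/2}\varphi_{Ct}(y-x)$.
\end{proposition}

\paragraph{Part (a).} Under a policy $\pi$, the drift in~\eqref{eq:sde} is bounded and progressively measurable. The two propositions give the two-sided bound for $j\eta\le2$, once $c_0$ is large. For larger $j$, compose blocks of $\lceil1/\eta\rceil$ steps and one shorter block. There are at most $1+t$ blocks.

For $t\in[\eta,C']$, put $i=\lceil t/\eta\rceil$. Then $G_t\le2^{d/2}G_{i\eta}\le C(P^\pi)^{c_0i}$. By~\eqref{eq:flow}, $\rho^\pi(P^\pi)^{c_0i}\le\gamma^{-c_0i}\rho^\pi\le C\rho^\pi$.

\paragraph{Part (b).} The first bound is part of Proposition~\ref{prop:mpz}. For the second, let $p^a$ be the transition density under action $a$, and let $\gen_y=\frac12\mathrm{Tr}(\Lambda(y)\nabla^2)$. Duhamel's formula reads
\[
p^a(\eta,x,y)-\varphi_{\eta\Lambda(y)}(y-x)=\int_0^\eta\!\!\int p^a(\eta-t,x,y')\,\big[(\gen^a-\gen_y)\varphi_{t\Lambda(y)}(y-\cdot)\big](y')\,dy'\,dt .
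\]
Since $b^a$ is bounded and $\Lambda$ is Lipschitz, the bracket is at most $Ct^{-1/2}\varphi_{2\kappa t}(y-y')$ in absolute value. The right side is therefore bounded by $C\sqrt\eta\,\varphi_{c_0\eta}(y-x)$. Now put $y=x+\sqrt\eta z$ and use
\[
|\varphi_{\Lambda(y)}(z)-\varphi_{\Lambda(x')}(z)|\le C\big(\sqrt\eta|z|+|x-x'|\big)\varphi_{2\kappa}(z).
\]

\paragraph{Part (c).} Proposition~\ref{prop:mpz} gives $|\nabla_zp_{x,a}|\le C$ and $|\nabla_xp_{x,a}|\le C\eta^{-1/2}$. Combining the second bound with part (b), for $t=|x-x'|\le1$ we get
\[
|p_{x,a}-p_{x',a}|\le C\min\{t/\sqrt\eta,\ \sqrt\eta+t\}\le C\sqrt t .
\]
For $t>1$, use that the densities are bounded.

\paragraph{Part (d).} We have $\mathsf m(x,a)=\eta^{-1/2}\int_0^\eta\E_xb^a(X_t)\,dt$. Solutions started at $x$ and $x'$ and driven by the same Brownian motion satisfy $\E|X_t-X_t'|\le C|x-x'|$ for $t\le1$. Both bounds follow. \qed

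\subsection{Proof of Lemma~\ref{lem:volume}}
Let $\mathsf T$ be a stopping time of the unterminated process. The episode lasts until time $\mathsf T$ with probability at most $e\,\E e^{-\beta\mathsf T}$.

\paragraph{Part (a).} With $\lambda=\beta/(4\kappa)$, each process $\exp(\pm\lambda e_i^\top(X_t-X_0)-\beta t)$ is a supermartingale. Optional stopping and a union bound over the $2d$ choices give the tail bound. Summing it over the cubes gives $\Vol\le CH^d$.

\paragraph{Part (b).} Let $F(x)=e^{\lambda\langle x\rangle}$ with $\lambda=1/(4\kappa)$, and let $R_2=R_1+4\kappa(2d+1)\log H$. Since $R_1\ge C$, we have $\gen^aF\le0$ for $R_1\le|x|\le R_2$. For $|x|\le R_1$, we have $\gen^aF\le Ce^{\lambda R_1}$. Apply It\^o's formula to $e^{-\beta t}F(X_t)$, stopped at radius $R_2$. It shows that an episode reaches this radius with probability at most $CHe^{-\lambda(R_2-R_1)}=CH^{-2d}$.

Consider a cube outside the ball of radius $R_2$, at distance $t$ from the starting point. It is visited with probability at most
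\[
C\min\{H^{-2d},\,e^{-ct/H}\}\le CH^{-d}e^{-ct/(2H)} .
\]
These terms sum to at most $C$. There are at most $CR_2^d$ other cubes. \qed

\end{document}
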